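\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cK}{\mathcal{K}}

\title{The Exact Escort Radius of Constant-Speed, Turn-Limited Vehicles Following Predictable Targets in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how close a vehicle with constant airspeed and bounded turn rate can stay to a moving target, and hence how small a feasible moving path can be. Lengths are measured in minimum turning radii, and the speed of the target relative to the air is at most a fraction $u\in(0,1]$ of the airspeed. The target and the wind are arbitrary but predictable: they obey a known rule, which may react to the vehicle in a causal, Lipschitz way. When the vehicle may choose its initial state, the smallest distance that can be guaranteed for all time is, in both two and three dimensions,
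\[
\Lambda(u)=\min_{0<\psi<\pi}\frac{2\sqrt{1-u^2}+2u\arccos(-u)-u\psi}{\sin\psi}-1 .
\]
In particular $\Lambda(1)=3.603\ldots$ The matching lower bound uses a reactive target. Two further results concern targets and uniform winds that are given functions of time. For $u<1$, every radius above $\Lambda(u)$ can be reached from any initial state, and then kept, with a finite preview. As $u\to0$, the radius $\Lambda(u)$ remains optimal up to $O(u^{7/3})$ in the plane and $O(u^{4/3})$ in space.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A fixed-wing aircraft cannot hover. To escort a slower convoy, or to hold station in wind, it must spend its excess speed on loops. Moving Path Following (MPF) does this by attaching a path, typically a circle or a lemniscate, to the target and steering the vehicle onto it \cite{oliveira}. Jain, Sousa and Aguiar \cite{jain} gave a three dimensional MPF law for vehicles with a minimum forward speed and a target whose motion is known in advance. They assume that the path is feasible for that motion, and set the planning of such a path aside.

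Once the turn rate is limited, this planning question decides whether a mission can be flown. A sensor has a finite range, and the path has to fit inside it whatever the target does. This paper asks for the smallest range that suffices when the path may have any shape and the target is limited in speed but not in acceleration.

\subsection{Related Work}

Explicit radii are known for steady motion. Ding, Rahmani and Egerstedt \cite{ding} study the protection of stationary and straight-moving convoys by Dubins vehicles. Lim et al.\ \cite{lim} compare periodic paths in a constant uniform wind. They obtain $1.62$ turning radii for all wind speeds below the airspeed by switching from a loop to a figure eight, and they leave varying wind open. Hague and Wolek \cite{hague} give feasibility conditions for circular orbits around a target on straight road segments. By their curvature formula, a circle centered on a target of constant velocity and speed ratio $u$ needs $(1+u)^2$ turning radii.

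A target whose next move is unknown leads instead to the surveillance-evasion game \cite{lewin}, and to the worst-case tracking bounds of \cite{fastrack,bohn}. These works make no use of knowledge of the future. The setting of \cite{jain}, in which the motion is arbitrary but known, lies between the two groups. To the best of our knowledge its optimal radius has not been determined.

Several ideas below are borrowed. The curves that bound our invariant region are involutes, the classical barrier curves of Isaacs \cite{isaacs}. The existence proof uses the topological principle of Wa\.zewski \cite{wazewski}. Selecting the bounded solution of an unstable system by means of preview is the idea of stable inversion \cite{devasia}. That a continuous evasion rule can be defeated by a topological argument goes back to Barabanova and Subbotin \cite{barabanova}. Volume growth of reachable sets in incompressible flows is used in \cite{burago}.

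\subsection{Contributions}

The main contribution is the exact escort radius $\Lambda(u)$ for predictable targets and winds, for every speed ratio $0<u\le1$. The model is kinematic, with constant airspeed, the same turn limit in every direction, and no climb limit or autopilot lag. The results differ from the existing literature as follows.
\begin{enumerate}
\item From a suitable initial state, radius $\Lambda(u)$ suffices for every predictable target and wind, including winds that vary in space (Theorem~\ref{thm:upper}). This is less than a centered circle needs for a target of constant velocity.
\item No smaller radius suffices for this class, whatever the shape of the path (Theorem~\ref{thm:lower}). In particular the third dimension does not help. The target used in the proof reacts to the vehicle.
\item If the target and a uniform wind are given functions of time and $u<1$, every radius above $\Lambda(u)$ is achieved from every initial state, after a transient, with a finite preview (Theorem~\ref{thm:preview}).
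\item For this narrower class, $\Lambda(u)$ is optimal as $u\to0$ through second order in the plane and through first order in space (Theorem~\ref{thm:prescribed}). Its exact radius is not determined here.
\end{enumerate}

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:prescribed} treats given functions of time, and Section~\ref{sec:conclusion} concludes.

\noindent\textit{Definitions and Notations --} The dimension is $N\in\{2,3\}$, and $S^{N-1}$ is the unit sphere. Vectors are boldface, and $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between two vectors. A prime on a function denotes its derivative. Differential equations hold almost everywhere.

\section{Escort Problem Formulation}\label{sec:problem}

\subsection{Relative Kinematics}

Choose units in which the airspeed and the minimum turning radius equal one. The position of the vehicle obeys $\dot{\mathbf p}=\bw+\boldsymbol\eta$, where $\bw$ is the heading and $\boldsymbol\eta$ is the wind. Let $\mathbf p_t$ be the position of the target. Put $\by=\mathbf p_t-\mathbf p$, and call $\bU=\dot{\mathbf p}_t-\boldsymbol\eta$ the \emph{drift}. A \emph{trajectory} is a Lipschitz function $\bx=(\by,\bw)$ with
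\begin{equation}\label{eq:model}
\dot\by=\bU-\bw,\qquad \|\bw\|=1,\qquad \|\dot\bw\|\le1 .
\end{equation}
This is the model of \cite{jain} with a bound on the angular velocity. For a fixed unit vector $\bd$, the angle $\angle(\bw(t),\bd)$ changes at rate at most one. This fact is used repeatedly.

Write $\by=a\bw+b\bn$, where $b\ge0$ and $\bn$ is a unit vector normal to $\bw$. Put $a=r\sin\sigma$ and $b=r\cos\sigma$. Thus $r$ is the range, and $\sigma$ is the angle by which the target is ahead of abeam. Where $b>0$, let $\kappa=\dot\bw\cdot\bn$. Then $\dot a=\kappa b-1+\bU\cdot\bw$ and $\dot b=-\kappa a+\bU\cdot\bn$, so that
\begin{equation}\label{eq:polar}
\dot r=-\sin\sigma+U_r,\qquad r\dot\sigma=\kappa r-\cos\sigma+U_\sigma ,
\end{equation}
with $U_r^2+U_\sigma^2\le\|\bU\|^2$.

\subsection{Target and Wind Model}

\begin{definition}[Predictable drift]
A \emph{predictable drift with bound $u$} is a rule that assigns to each continuous history $\bx:[0,\infty)\to\mathbb R^N\times S^{N-1}$ a measurable function $\bU[\bx]$ with $\|\bU[\bx](t)\|\le u$. For every $T$ there must be a constant $c_T$ such that, for $t\le T$,
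\begin{equation}\label{eq:lip}
\|\bU[\bx](t)-\bU[\tilde\bx](t)\|\le c_T\max_{s\le t}\|\bx(s)-\tilde\bx(s)\| .
\end{equation}
The drift is \emph{prescribed} if it does not depend on $\bx$.
\end{definition}

A known target motion in a known uniform wind gives a prescribed drift. A known wind field $\boldsymbol\eta(t,\mathbf p)$ that is Lipschitz in $\mathbf p$ gives a predictable drift. So does a target that responds to the vehicle by a known Lipschitz feedback, possibly sampled. The radii below do not depend on the constants $c_T$.

\begin{problem}[Escort radius]
Find the infimum $\rho_N(u)$ of all $r_0$ with the following property: for every predictable drift with bound $u$, some trajectory satisfies $\|\by(t)\|\le r_0$ for all $t\ge0$. The initial state is free. The same infimum for prescribed drifts is denoted by $\rho_N^\circ(u)$. \qed
\end{problem}

\begin{remark}
If $u<1$ and $\bU$ is continuous, then $-\by$ traces a regular curve in a nonrotating frame attached to the target. It is a moving path that can be followed exactly within the turn limit. \qed
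\end{remark}

\section{The Escort Radius}\label{sec:main}

For $0<u\le1$ define $g(\psi)=\sin\psi+u\psi$, $\psi_0=\arccos(-u)$, and
\begin{equation}\label{eq:Lambda}
R=g(\psi_0)=\max_{[0,\pi]}g,\qquad
\Lambda=\min_{0<\psi<\pi}\frac{2R-g(\psi)}{\sin\psi}.
\end{equation}
Both $R$ and $\Lambda$ are continuous functions of $u$.

\begin{property}\label{prop:const}
The minimum in \eqref{eq:Lambda} is attained at a unique point $\psi_1\in(\pi/2,\psi_0)$. With $m:=u+\cos\psi_1$,
\begin{gather}
\Lambda\sin\psi_1=2R-g(\psi_1),\qquad \Lambda\cos\psi_1=-m, \label{eq:tangent}\\
0\le\Lambda-R\le(\tfrac\pi2-1)u^2,\qquad \tfrac34u^2\le m\le\tfrac45u . \label{eq:bounds}
\end{gather}
As $u\to0$, $R=1+\frac\pi2u+\frac12u^2+O(u^3)$ and $\Lambda=1+\frac\pi2u+\frac34u^2+O(u^3)$.
\end{property}
\begin{proof}
The derivative of the quotient has the sign of $D=-u\sin\psi-(2R-u\psi)\cos\psi$. We have $D'=(2R-u\psi)\sin\psi>0$, $D(\pi/2)=-u$ and $D(\psi_0)=uR$. This locates $\psi_1$. Since $2R-u\psi_1=(\Lambda+1)\sin\psi_1$, the equation $D=0$ gives $\cos\psi_1=-u/(\Lambda+1)$. Hence $m=u\Lambda/(\Lambda+1)$, and \eqref{eq:tangent} holds.

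The bound $\Lambda\ge R$ follows from $g\le R$. Next, $dR/du=\frac\pi2+\arcsin u$. Taking $\psi=\pi/2$ in \eqref{eq:Lambda} and using the convexity of $\arcsin$,
\[
\Lambda-R\le R-1-\tfrac\pi2u=\int_0^u\arcsin t\,dt\le(\tfrac\pi2-1)u^2 .
\]
As $\pi u=g(\pi)\le R\le\pi$, we get $\pi u\le\Lambda<4$, which gives the bounds on $m$. The expansions follow from $\psi_1=\frac\pi2+\frac u2+O(u^2)$ and $(\Lambda+1)^2=(2R-u\psi_1)^2+u^2$.
\end{proof}

The proof also gives $\Lambda\le1+\frac\pi2u+(\pi-2)u^2<(1+u)^2$. Some values are
\[
\begin{array}{c|ccccc}
u&0.1&0.25&0.5&0.75&1\\ \hline
\Lambda(u)&1.165&1.443&1.999&2.697&3.603
\end{array}
\]

\subsection{Radius $\Lambda$ Is Sufficient}

The construction uses a feedback with the destabilizing sign: the vehicle turns toward the target when $r<R$, and away from it when $r>R$. This creates a saddle that no admissible drift can destroy. Knowledge of the drift is needed only to choose the initial range.

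Let $u<1$. A function $f(\psi)\ge0$ defines an arc in the $(r,\sigma)$ plane by
\[
f=r\cos\chi,\quad f'=r\sin\chi,\quad \sigma=\psi+\chi-\tfrac\pi2,\quad |\chi|\le\tfrac\pi2 .
\]
Differentiation gives
\begin{equation}\label{eq:arc}
(r',\,r\sigma')=(f+f'')(\sin\chi,\cos\chi).
\end{equation}

The \emph{inner arc} has $f=g$ on $[0,\psi_0]$, so $f+f''=u\psi$. Along it $r$ and $\sigma$ increase, from $(1+u,0)$ to $(R,\arcsin u)$.

The \emph{outer arc} has $f=2R-g$ on $[\psi_1,\psi_0]$, so $f+f''=2R-u\psi>0$. By \eqref{eq:tangent} it starts at $(\Lambda,0)$. Along it $r$ decreases and $\sigma$ increases, up to $(R,\arcsin u)$.

Together the two arcs form a graph $\sigma=s(r)$ over $[1+u,\Lambda]$. By \eqref{eq:arc}, $s$ is $C^1$ except at $r=R$.

\begin{definition}[Escort region]
Let $\cK$ be the set where $1+u\le r\le\Lambda$ and $|\sigma|\le s(r)$. We view it both in the $(r,\sigma)$ plane and as a compact set of states. Its boundary consists of two front arcs ($\sigma\ge0$) and their mirror images, the rear arcs. Let $E_1$ be the closed front inner arc and $E_2$ the closed rear outer arc. These two arcs are disjoint.
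\end{definition}

Let $h$ be smooth, odd and nondecreasing, with $h=0$ near $0$ and $h=1$ on $[1,\infty)$. For small $\epsilon>0$ put
\begin{gather*}
k(r)=(1-\epsilon)\,h\Big(\frac{R-r}{\epsilon}\Big)\cos^{N-2}s(r),\\
\bF(\bx)=\frac{k(r)}{\cos^{N-2}\sigma}\,\bn .
\end{gather*}
The cosine factors matter only in Section~\ref{sec:prescribed}. Extend $k$ to a $C^1$ function on $\mathbb R$, and cut $\bF$ off smoothly outside a small neighborhood of $\cK$. The control law is
\begin{equation}\label{eq:law}
\dot\bw=\bF(\bx)+(I-\bw\bw^\top)\bv,\qquad\|\bv\|\le\epsilon,
\end{equation}
where $\bv$ is a measurable auxiliary input. In $\cK$ we have $\cos s(r)\le\cos\sigma$, so $\|\dot\bw\|\le1$ there. By \eqref{eq:lip} and the usual Picard and Gronwall arguments, the closed loop has unique solutions. They depend continuously on the initial state and on $\bv$ in the uniform norm.

\begin{lemma}[Exits]\label{lem:exit}
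Let $0\le u^-<u<1$. There is $\epsilon>0$ such that the following holds for every predictable drift with bound $u^-$ and every input $\bv$. A solution that starts in $\cK$ stays there until it first meets $E_1\cup E_2$, and it then leaves $\cK$ immediately. If it exits through $E_i$, so do all solutions with nearby initial states in $\cK$ and nearby inputs, at nearby times.
\end{lemma}
\begin{proof}
On all four arcs, $|f'|=u+\cos\psi$. Moreover $f'$ has the sign of $R-r$ and tends to zero as $r\to R$. On the arcs $\kappa=(1-\epsilon)h((R-r)/\epsilon)+\bv\cdot\bn$. Hence $\kappa f'=u+\cos\psi+o(1)$ as $\epsilon\to0$, uniformly.

By \eqref{eq:arc}, the vector $(\cos\chi,\mp\sin\chi)$ is a unit normal in the polar frame, with the upper sign on the front arcs. It points into $\cK$ on the inner arcs and out of $\cK$ on the outer arcs. By \eqref{eq:polar}, the velocity along this normal is
\begin{align*}
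\dot r\cos\chi\mp r\dot\sigma\sin\chi&=\pm(\cos\psi-\kappa f')+U_\perp\\
&=\mp u+U_\perp+o(1),
\end{align*}
where $|U_\perp|\le u^-$. For small $\epsilon$ the motion is therefore uniformly outward near $E_1$ and $E_2$, and uniformly inward near the other two arcs.

Every corner of $\cK$ belongs to $E_1\cup E_2$, so a solution cannot leave elsewhere. By \eqref{eq:arc}, the corner $(\Lambda,0)$ has interior angle less than $\pi$, and the other three corners have interior angle zero. So at every point of $E_i$, including its endpoints, the tangent cone of $\cK$ lies in the closed inner half-plane of $E_i$. A solution at such a point is thus outside $\cK$ at all slightly later times.

A nearby solution is also outside $\cK$ shortly after the exit time, and it avoids $E_1\cup E_2$ until shortly before that time. It therefore exits close to the same point, and hence through the same arc.
\end{proof}

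\begin{theorem}[Escort]\label{thm:upper}
Let $N\in\{2,3\}$ and $0<u\le1$. For every predictable drift with bound $u$ there is a trajectory such that, for all $t\ge0$,
\[
1+u\le\|\by(t)\|\le\Lambda(u),\qquad|\sigma(t)|\le\arcsin u .
\]
\end{theorem}
\begin{proof}
\textit{Step 1: Shooting --} Suppose first that $u<1$ and that the drift has a bound $u^-<u$. Apply \eqref{eq:law} with $\bv=0$. Fix orthogonal unit vectors $\bw_0,\bn_0$, and start from $(r\bn_0,\bw_0)$ with $r\in[1+u,\Lambda]$. Let $I_i$ be the set of $r$ for which the solution exits through $E_i$. The two sets are disjoint, and they are relatively open by Lemma~\ref{lem:exit}. Also $1+u\in I_1$ and $\Lambda\in I_2$. An interval is connected, so some $r$ lies in neither set. Its solution stays in $\cK$ forever.

\textit{Step 2: Passage to the limit --} In general, apply Step 1 with the parameter $(1-1/j)u$ to the drift $(1-2/j)\bU$, for $j\ge2$. The resulting trajectories are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly on bounded intervals. By \eqref{eq:lip} the limit satisfies \eqref{eq:model}, and the bounds pass to the limit because $\Lambda$ is continuous.
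\end{proof}

\subsection{Radius $\Lambda$ Is Necessary}

Let $u<1$. Define
\begin{gather*}
t_s=\psi_0-\psi_1,\qquad\tau=\psi_0+t_s,\qquad J=\sin\psi_1-\sin\psi_0,\\
L(\alpha)=\Lambda\sin\psi_1-m(\alpha-\psi_1).
\end{gather*}
Put $\omega_0=\psi_1-\pi/2$. By \eqref{eq:tangent}, the first equation below holds. The second defines $Z>0$ and $\omega$:
\begin{equation}\label{eq:Z}
\Lambda e^{i\omega_0}=R-J+ut_s+im,\qquad Ze^{i\omega}=R-J+im .
\end{equation}
Finally, define
\begin{align*}
C(\alpha)&=\int_0^\tau\cos\min\{t,\alpha+\tau-t,\pi\}\,dt,\\
B(\alpha)&=\int_0^{t_s}\cos\min\{\alpha+t,\pi\}\,dt ,
\end{align*}
on $[0,\min\{\tau,\pi\}]$ and $[0,\pi]$ respectively. These functions bound the progress of the vehicle along a unit vector $\bd$. If $\angle(\bw,\bd)$ equals $0$ at one end of an interval of length $\tau$ and $\alpha$ at the other, then $\int\bw\cdot\bd\ge C(\alpha)$. If it equals $\alpha$ at the start of an interval of length $t_s$, then $\int\bw\cdot\bd\ge B(\alpha)$.

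\begin{lemma}\label{lem:ineq}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $0<\omega_0\le\omega\le\pi/4$ and $Z-J\le2R-\Lambda$.
\item[(b)] $Z\cos\vartheta\le R-J-m(\vartheta-\omega)$ for $\vartheta\le\pi$, and $\Lambda\sin\vartheta\le L(\vartheta)$ for $\vartheta\le3\pi/2$.
\item[(c)] $C(\alpha)+u\tau\ge L(\alpha)$.
\item[(d)] $B(\alpha)\ge-J-m(\alpha-\psi_1)$ for $\alpha\ge\pi-\psi_0$, and $B(\alpha)\ge J$ for $\alpha\le\pi-\psi_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $J\le1-\sqrt{1-u^2}\le u$ and $R\ge1+\pi u/2$. So $R-J\ge1\ge m$, and \eqref{eq:Z} gives the bounds on the angles. It also gives
\[
Z+\Lambda\le2(R-J)+ut_s+m^2 .
\]
On $[\psi_1,\psi_0]$ the function $-\cos$ is concave and rises from $u-m$ to $u$. Hence $J\ge t_s(u-m/2)$ and $m\le t_s$. Since $m\le4u/5$, we get $3J\ge t_s(u+m)\ge ut_s+m^2$. Thus $Z+\Lambda\le2R+J$.

(b) Both claims follow from
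\[
\cos\vartheta\le\cos\varphi-(\vartheta-\varphi)\sin\varphi\quad(0\le\varphi\le\tfrac\pi4,\ \vartheta\le\pi),
\]
with $\varphi=\omega$ and $\varphi=\omega_0$. On $[0,\pi/2]$ this inequality is concavity. For $\vartheta<0$ the right side is at least one. On $[\pi/2,\pi]$ the cosine is convex, so it remains to check $\vartheta=\pi$. The function $1+\cos\varphi-(\pi-\varphi)\sin\varphi$ decreases on $[0,\pi/4]$ and exceeds $0.04$ at $\pi/4$.

(c) Equality holds at $\psi_1$, because $C(\psi_1)+u\tau=2R-g(\psi_1)$. Put $\mu=\min\{(\tau+\alpha)/2,\pi\}\ge\alpha$. Then
\[
C'=\cos\mu-\cos\alpha,\qquad C''=\sin\alpha-\tfrac12\sin\mu .
\]
So $C'(\psi_1)=-m$, and $C''\ge0$ for $\alpha\ge\pi/6$. It remains to show that $C'\le-m$ on $[0,\pi/6]$. There $C'''=\cos\alpha-\frac14\cos\mu>0$, so $C'$ is convex, and only $\alpha=0$ needs checking:
\[
C'(0)\le\cos\tfrac{\psi_0}2-1=\sqrt{\tfrac{1-u}2}-1\le-\tfrac45u\le-m .
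\]
Here we used $\sqrt{x/2}\le(4x+1)/5$.

(d) We have $B(\psi_1)=-J$ and $B'(\psi_1)=-m$, and $B$ is convex on $[\psi_1,\pi]$. On $[\pi-\psi_0,\psi_1]$,
\[
B'(\alpha)=-2\sin(t_s/2)\sin(\alpha+t_s/2)\le B'(\psi_1),
\]
because $\alpha+t_s/2$ ranges over an interval centered at $\pi/2$. This proves the first claim. The second holds because $B$ decreases and $B(\pi-\psi_0)=J$.
\end{proof}

\begin{theorem}[Exact escort radius]\label{thm:lower}
For $N\in\{2,3\}$ and $0<u\le1$, the escort radius for predictable drifts is $\rho_N(u)=\Lambda(u)$.
\end{theorem}
\begin{proof}
Fix $0<u<u^+\le1$ and $0<r_0<\Lambda(u)$. We construct a predictable drift with bound $u^+$ for which no trajectory stays in $\|\by\|\le r_0$. By continuity this gives $\rho_N(u^+)\ge\Lambda(u^+)$, and Theorem~\ref{thm:upper} gives the reverse inequality. All constants below belong to $u$.

The drift repeats a cycle of four legs of fixed durations. On each leg it is constant and is determined by the state at the start of the leg. Suppose that $\|\by\|\le r_0$ throughout a cycle. Let $a_0$ be the initial value of $a=\by\cdot\bw$, and put $\gamma=(u^+-u)\psi_0$. We show that the final value is at most $a_0-\gamma$.

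\textit{Step 1: First leg, of duration $\tau$ --} Let $\bd$ be the initial heading, and take $\bU=-u^+\bd$. After time $\psi_0$,
\[
-\Lambda\le\by\cdot\bd\le a_0-\sin\psi_0-u^+\psi_0=a_0-R-\gamma .
\]
Let $(\by_1,\bw_1)$ be the state at the end of the leg. Write
\[
\by_1=\Lambda\cos\theta\,\bw_1+\by_\perp,\qquad\by_\perp\perp\bw_1,\quad0<\theta<\pi ,
\]
so that $\|\by_\perp\|\le\Lambda\sin\theta$. With $\alpha=\angle(\bd,\bw_1)$, Lemma~\ref{lem:ineq}(c) and (b) give
\begin{align*}
a_0-\gamma-L(\alpha)&\ge\by_1\cdot\bd\ge\Lambda\cos(\theta+\alpha)\\
&\ge-L(\alpha+\theta-\tfrac\pi2)=-L(\alpha)+m(\theta-\tfrac\pi2).
\end{align*}
Consequently
\begin{equation}\label{eq:q}
q:=\max\{m(\theta-\tfrac\pi2),\,R-\Lambda\}\le a_0-\gamma .
\end{equation}
By \eqref{eq:bounds}, $q\ge-u$.

\textit{Step 2: Second leg, of duration $t_s$ --} Put $\phi=\max\{\theta-\omega+\omega_0,0\}$ and
\[
\bz_1=Z\cos\phi\,\bw_1+\frac{Z\sin\phi}{\Lambda\sin\theta}\,\by_\perp,\qquad\bU=\frac{\bz_1-\by_1}{t_s}.
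\]
Since $0\le\theta-\phi\le\omega-\omega_0$, equation \eqref{eq:Z} gives
\[
\|\bz_1-\by_1\|\le|Ze^{i\phi}-\Lambda e^{i\theta}|\le|Ze^{i\omega}-\Lambda e^{i\omega_0}|=ut_s .
\]
So $\|\bU\|\le u$. The leg ends at $\by_2=\bz_1-\int\bw$. For a unit vector $\bd$ and $\alpha=\angle(\bd,\bw_1)$,
\[
\by_2\cdot\bd\le Z\cos(\alpha-\phi)-B(\alpha).
\]
If $\alpha\le\pi-\psi_0$, this is at most $Z-J\le R+q$, by Lemma~\ref{lem:ineq}(d) and (a). Otherwise it is at most $R+m(\phi+\omega-\psi_1)$, by (b) and (d). For $\phi>0$ the last term equals $m(\theta-\pi/2)\le q$. For $\phi=0$, by \eqref{eq:bounds}, it is at most
\[
-\tfrac\pi4m\le-\tfrac{3\pi}{16}u^2\le-(\tfrac\pi2-1)u^2\le q .
\]
Hence $\|\by_2\|\le R+q$.

\textit{Step 3: Third leg, of duration $\beta=\psi_0-\pi/2$ --} Let $\bz_2$ be obtained by moving $\by_2$ toward the origin by $u\beta$, stopping on arrival. Take $\bU=(\bz_2-\by_2)/\beta$. Then
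\[
\|\bz_2\|\le R+q-u\beta=\sin\psi_0+\tfrac\pi2u+q,
\]
because the right side is positive. Let $(\by_3,\bw_3)$ be the final state. For a unit vector $\bd$ with $\bd\cdot\bw_3\ge0$, the integral of $\bw\cdot\bd$ over the leg is at least $\int_0^\beta\cos(\frac\pi2+t)\,dt=\sin\psi_0-1$. So
\[
\by_3\cdot\bd\le1+\tfrac\pi2u+q .
\]
For any vector, the maximum of its scalar products with these $\bd$ is its distance from the ray $\mathcal R=\{-\lambda\bw_3:\lambda\ge0\}$. Thus $\by_3$ is within $1+\frac\pi2u+q$ of $\mathcal R$.

\textit{Step 4: Fourth leg, of duration $\pi/2$ --} Let $\bz_3$ be obtained by moving $\by_3$ toward the nearest point of $\mathcal R$ by $u\pi/2$, stopping on arrival. Take $\bU=2(\bz_3-\by_3)/\pi$. Since $1+q\ge0$, the point $\bz_3$ is within $1+q$ of $\mathcal R$. The final heading $\bw_4$ satisfies $\bw_4\cdot\bw_3\ge0$, and the integral of $\bw\cdot\bw_4$ over the leg is at least one. So the final value of $a$ is at most
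\[
\bz_3\cdot\bw_4-1\le q\le a_0-\gamma .
\]

\textit{Step 5: Conclusion --} Since $|a|\le r_0$, no trajectory stays in the ball for more than $2r_0/\gamma$ consecutive cycles. On $\|\by\|\le r_0<\Lambda$, the quantity $\sin\theta$ is bounded away from zero. The drift on each leg is therefore a Lipschitz function of the sampled state. Extend these functions to all states by first projecting $\by$ radially onto the ball. The resulting drift is predictable with bound $u^+$.
\end{proof}

\section{Prescribed Targets and Winds}\label{sec:prescribed}

\subsection{Finite Preview and Arbitrary Initial States}

Theorem~\ref{thm:upper} uses the whole future of the drift and chooses the initial state. For prescribed drifts with a bound below one, both requirements can be removed at an arbitrarily small cost in radius.

\begin{theorem}[Finite preview]\label{thm:preview}
Let $N\in\{2,3\}$ and $0\le u^-<u<1$. There are a finite horizon $H=H(N,u^-,u)$ and a planning rule with the following properties. The motion up to time $t$ depends only on $\bx(0)$ and on the drift up to time $t+H$. For every prescribed drift with bound $u^-$ and every initial state,
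\[
\|\by(t)\|\le\Lambda(u)\qquad\text{for all }t\ge H(1+\|\by(0)\|).
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:law} with $\epsilon$ from Lemma~\ref{lem:exit}. All constants below are independent of the drift and of the starting time.

\textit{Step 1: Local controllability --} Put $T=(2\Lambda+1)/(1-u)$. Consider a solution with $\bv=0$ that stays in $\cK$ on an interval of length $T$, say $[0,T]$. We claim that every state within a fixed distance $\delta>0$ of $\bx(T)$ is reachable from $\bx(0)$ at time $T$.

The heading satisfies $\|\int_0^T\bw\|\le2\Lambda+uT=T-1$. The $1$-Lipschitz headings with this property form a compact set that contains no constant function. On this set the matrix
\[
\int_0^Tt(T-t)(I-\bw\bw^\top)\,dt
\]
is therefore uniformly positive definite. Let $\bw(T)+\boldsymbol\xi$ be the desired final heading. Let $\tilde\bw$ be the normalization of
\[
\bw(t)+t(T-t)\boldsymbol\zeta+(t/T)\boldsymbol\xi .
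\]
The matrix above is the derivative of $\int_0^T\tilde\bw$ with respect to $\boldsymbol\zeta$ at $\boldsymbol\zeta=\boldsymbol\xi=0$, and the second derivatives are uniformly bounded nearby. By the inverse function theorem, some $\boldsymbol\zeta=O(\delta)$ gives the desired final position. Then $\tilde\bx-\bx$ and $\dot{\tilde\bw}-\dot\bw$ are $O(\delta)$. For small $\delta$, the input $\bv=\dot{\tilde\bw}-\bF(\tilde\bx)$ has norm at most $\epsilon$. This proves the claim.

\textit{Step 2: An exit is reachable in bounded time --} For $\bv=0$ the closed loop has zero divergence in $\cK\subset\mathbb R^N\times S^{N-1}$. Indeed, $\dot\by$ does not depend on $\by$. For fixed $\by$, the angle $\sigma$ is a latitude on the sphere, with area density $\cos^{N-2}\sigma$, and $\bF=k(r)\cos^{2-N}\sigma\,\partial_\sigma$. So the flow preserves volume in $\cK$.

Suppose that no input leads from a state $\bx\in\cK$ to $E_1\cup E_2$ within time $jT$. Put $A_0=\{\bx\}$. Let $A_{i+1}$ be the closed $\delta$-neighborhood of the image of $A_i$ under the flow with $\bv=0$ over the next interval of length $T$. By Step 1, the sets $A_0,\dots,A_j$ are reachable, so they lie in $\cK$. Each enlargement adds at least a fixed volume $c>0$: it adds half of the $\delta$-ball around a point where the first coordinate of $\by$ is largest. Hence $j\le\mathrm{vol}(\cK)/c$. So there is $H_0$ such that, from every state of $\cK$, some input causes an exit in time less than $H_0$.

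\textit{Step 3: Keeping both exits reachable --} Let $G_i(t)$ be the set of states in $\cK$ at time $t$ from which some input causes an exit through $E_i$ before time $t+H_0$. These sets depend only on the drift on $[t,t+H_0]$. They are relatively open by Lemma~\ref{lem:exit}, and they cover $\cK$ by Step 2. Both meet the segment of states used in Theorem~\ref{thm:upper}. By connectedness, $G(t)=G_1(t)\cap G_2(t)$ is nonempty.

Let $\bx(t)\in G(t)$, and let $\bv_1,\bv_2$ be inputs that cause the two exits. For $\lambda\in[0,1]$, apply $(1-\lambda)\bv_1+\lambda\bv_2$ on $[t,t+1]$. Let $I_i$ be the set of $\lambda$ for which some continuation of this input causes an exit through $E_i$ before time $t+1+H_0$. The sets $I_1,I_2$ are relatively open and cover $[0,1]$. Also $0\in I_1$ and $1\in I_2$. So some $\lambda$ lies in both.

The solution for this $\lambda$ has not exited by time $t+1$, since otherwise its exit arc would already be decided. It therefore stays in $\cK$ and arrives in $G(t+1)$. The choice uses only the drift on $[t,t+1+H_0]$, and it can be repeated forever.

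\textit{Step 4: Approach --} In a time $T_1\ge4\pi$ the vehicle can realize any final heading together with any value of $\int\bw$ of norm at most $T_1-4\pi$. To do so, it first turns to that heading, which takes time at most $\pi$. The remaining displacement $\boldsymbol\Delta$ has norm at most $T_1-3\pi$. It then flies one full circle in a plane containing the heading and $\boldsymbol\Delta$. It inserts straight segments along $\boldsymbol\Delta$ and $-\boldsymbol\Delta$, whose lengths differ by $\|\boldsymbol\Delta\|$ and use up the remaining time. If $\boldsymbol\Delta=0$, any two opposite directions serve.

Choose $T_1$ with $(1-u)T_1=4\pi+\Lambda+1$. In one such stage, $\by$ can be changed by any vector of norm at most $\Lambda+1$. At most $\|\by(0)\|$ stages give $\|\by\|\le1$. One more stage, ending at a time $t$, reaches $G(t)$. Take $H=T_1+H_0$.
\end{proof}

\subsection{Lower Bounds Without Reaction}

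\begin{theorem}[Prescribed drifts]\label{thm:prescribed}
For $0<u\le1$ we have $1+u\le\rho_2^\circ(u)\le\Lambda(u)$. As $u\to0$,
\[
\rho_2^\circ(u)=\Lambda(u)-O(u^{7/3}),\qquad\rho_3^\circ(u)=\Lambda(u)-O(u^{4/3}).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. Let a trajectory satisfy $\|\by\|\le r_0\le\Lambda$ for all $t\ge0$. Implied constants below are absolute.

\textit{Step 1: Half turns --} For $t\ge\pi/2$,
\begin{align}
2r_0&\ge\bw(t)\cdot\big(\by(t-\tfrac\pi2)-\by(t+\tfrac\pi2)\big)\notag\\
&\ge2-\int_{t-\pi/2}^{t+\pi/2}\bU(s)\cdot\bw(t)\,ds .\label{eq:half}
\end{align}
In the plane, let $\bU$ have norm $u$ and rotate at a rate $\Omega>1$. It overtakes the heading, so $\bU(t)=-u\bw(t)$ at some $t\ge\pi/2$. Then $r_0\ge1+u\sin(\Omega\pi/2)/\Omega$. Letting $\Omega\downarrow1$ gives $\rho_2^\circ\ge1+u$.

From now on $u$ is small. For any drift with bound $u$, \eqref{eq:half} and $\Lambda=1+O(u)$ force $\pm\bw(t)\cdot\by(t\mp\pi/2)=1+O(u)$. Hence $\by(t\mp\pi/2)=\pm\bw(t)+O(\sqrt u)$, and
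\begin{equation}\label{eq:rigid}
\|\by\|=1+O(u),\qquad\bw(t+\pi)=-\bw(t)+O(\sqrt u).
\end{equation}

\textit{Step 2: Three dimensions --} Choose unit vectors $\be_1,\dots,\be_M$, with $M=O(u^{-1/3})$, that come within $u^{1/6}$ of every unit vector. Take $\bU=(-1)^ju\be_j$ for $|t-j\pi|<\pi/2$, and zero otherwise. By \eqref{eq:rigid}, $\bw(j\pi)=(-1)^{j-1}\bw(\pi)+O(u^{1/6})$ for $j\le M$. So for some $j$ we have $\bU(j\pi)\cdot\bw(j\pi)=-u+O(u^{4/3})$. Now \eqref{eq:half} gives $r_0\ge1+\frac\pi2u-O(u^{4/3})$, as required.

\textit{Step 3: Phase of a planar trajectory --} We have $\dot a=\bU\cdot\bw-1+\by\cdot\dot\bw\le O(u)$. Also $\frac{d}{dt}\|\by\|^2/2=\by\cdot\bU-a$, so by \eqref{eq:rigid} the mean of $a$ over any unit interval is $O(u)$. Comparing $a(t)$ with its means over $[t-1,t]$ and $[t,t+1]$ gives $a(t)=O(u)$ for $t\ge1$.

Thus $\by$ is within $O(u)$ of a unit normal to $\bw$, always on the same side, and its polar angle has rate $\pm1+O(u)$. Since $2\tau=\pi+O(u)$, the heading $\bd_j=\bw(2j\tau)$ rotates by $\pi$ modulo $2\pi$ from one $j\ge1$ to the next, with error at most $c_0u$. Here $c_0>0$ is absolute.

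Let $\be_j$ be the unit vector with polar angle $j(\pi+2c_0u)$. Take $\bU=-u\be_j$ for $|t-2j\tau|<\tau$. The signed angle from $\bd_j$ to $\be_j$ advances, modulo $2\pi$, by between $c_0u$ and $3c_0u$ at each step. So for any $M$ there are $M$ consecutive indices with $\angle(\bd_j,\be_j)=O(Mu)$.

\textit{Step 4: Summation --} Let $(\by_j,\bw_j)$ be the state at time $(2j-1)\tau$. Put $\alpha_j=\angle(\bw_j,\bd_j)$ and $\bar\alpha_j=\angle(\bd_j,\bw_{j+1})$. For those $M$ indices, Lemma~\ref{lem:ineq}(c) gives
\[
\bd_j\cdot(\by_j-\by_{j+1})\ge L(\alpha_j)+L(\bar\alpha_j)-O(M^2u^3).
\]
Let $\Sigma$ be the sum of these $2M$ values of $L$. Each value is at least $L(\tau)=\Lambda-O(u^2)$, so $\Sigma\ge M$. By Lemma~\ref{lem:ineq}(b),
\[
\Lambda\|\bd_{j+1}-\bd_j\|\le2\Lambda\sin\frac{\bar\alpha_j+\alpha_{j+1}}2\le L(\bar\alpha_j)+L(\alpha_{j+1}).
\]
Summation by parts leaves two end terms and $M-1$ differences, and yields
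\begin{align*}
\Sigma-O(M^3u^3)&\le r_0\Big(2+\sum\|\bd_{j+1}-\bd_j\|\Big)\\
&\le\frac{r_0}\Lambda\big(\Sigma+O(u^2)\big).
\end{align*}
Hence $\Lambda-r_0=O(M^2u^3+u^2/M)$. Take $M=\lceil u^{-1/3}\rceil$.
\end{proof}

\begin{remark}
For a constant planar drift, the looping path of \cite{lim} has radius $R=1+\frac\pi2u+\frac12u^2+O(u^3)$. For small $u$, the shuttling target of Step 3 is therefore strictly harder to escort than a target of constant velocity. The bound $1+u$ also shows that the radius $1.62$ of \cite{lim} does not extend to varying winds with $u>0.62$, even if they are known in advance. \qed
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A vehicle with constant airspeed and bounded turn rate, free to choose its initial state, can stay within $\Lambda(u)$ turning radii of every predictable target of speed ratio at most $u\le1$. No smaller radius has this property, in the plane or in space. For prescribed drifts with $u<1$, a finite preview achieves any larger radius from any initial state after a transient. The exact radius for prescribed drifts remains open, as does the shortest sufficient preview, for which the proof gives no explicit value. Climb limits, autopilot lag and forecast errors are left for future work.

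\end{document}
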